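# Uncertainty selects backward induction: the limits of regularized learning in games of perfect information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where noisy "follow-the-regularized-leader" (FTRL) learning can settle in finite games of perfect information without ties, with one learner at each decision node. Without noise, every pure Nash outcome attracts an open set of initial conditions, even if it rests on an incredible threat. With Brownian payoff noise of any fixed intensity, at most one outcome survives. We show that (*a*) the only possible limit of the empirical distribution of play is the backward induction outcome; and (*b*) it is a limit with positive probability if and only if no deviation from its path leads to a subgame with a Nash outcome that the deviator prefers. The error is then at most $t^{-1/2+o(1)}$. Convergence has probability one in Stackelberg, centipede and common-interest games, and probability zero in a game with only three moves.

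## 1. Introduction

A central aim of learning theory is to explain rational behavior without assuming rational players. In sequential games, the test is backward induction: do players learn to disregard threats that nobody would carry out? Payoff-driven dynamics generally fail this test [4]. A threat that deters is never used, so its owner never learns that it is a mistake.

Cauvin, Legacci and Mertikopoulos [3] showed that noise restricts the long-run behavior of FTRL. Its only possible limits are pure Nash equilibria, and its stable faces are those closed under better replies. They also observed that noise removes the mixed limits of the Entry Deterrence game. In a general game tree, however, their results leave the outcome undetermined. Strategies keep fluctuating at unreached nodes, and the face of an outcome is closed under better replies only if no deviation can pay under *any* continuation. This leads to our question:

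> *Which outcomes of a sequential game survive learning under uncertainty?*

**Our contributions in the context of related work.** We answer this for every finite game of perfect information without ties or chance moves. The noise is unbiased, its intensity is fixed and arbitrary, and no exploration is added to the dynamics. Our first conclusion is:

> *The frequencies of play can converge only to the backward induction outcome.*

Our second is an exact criterion, which depends on neither the regularizers nor the noise level:

> *They converge with positive probability if and only if no player can leave the backward induction path for a subgame with a better Nash outcome.*

The closest antecedent is the work of Nöldeke and Samuelson [15] on finite populations with rare mutations. The idea that unreached nodes drift until a deviation becomes attractive appears there, as does a condition of the same form as ours. Hart [7] and Kuzmics [10] obtained backward induction in joint limits of rare mutations and large populations. It also arises under valuation and urn learning [8, 11], and in a recent model of off-path experimentation [16]. These results rely on mutation or on continued experimentation, whereas noiseless FTRL may spend only a finite total time off its limiting path. For noisy FTRL, earlier rationality results concern dominated strategies and Nash equilibria [2, 3, 12]. To our knowledge, none yields subgame perfection.

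## 2. Preliminaries

### 2.1. Basic definitions from game theory

A game $\Gamma$ is a finite rooted tree whose leaves $z\in\mathcal Z$ are called *outcomes*. At each decision node $h$, an agent chooses an action $a\in\mathcal A_h$, which leads to the node $ha$. This agent has payoff function $u_h\colon\mathcal Z\to\mathbb R$. Several agents may represent one player and share a payoff function. We write $\Gamma_g$ for the subgame starting at $g$.

**Assumption 1.** Each $u_h$ takes distinct values on distinct outcomes of $\Gamma_h$.

Backward induction then gives a unique outcome $z^*$.

For a pure profile $\alpha$, let $\alpha(g)$ be the outcome reached from $g$. For a mixed profile $x$, let $p_g(x)$ be the probability of reaching $g$, and let $U_{ha}(x)$ be the expectation of $u_h$ when play starts at $ha$. Up to a term independent of $a$, the payoff of action $a$ at $h$ is
$$v_{ha}(x)=p_h(x)\,U_{ha}(x).$$

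### 2.2. Nash outcomes and secure outcomes

A pure profile $\alpha$ is a *Nash equilibrium* if $u_h(\alpha(h))\ge u_h(\alpha(ha))$ for every $h$ on its path and every $a\in\mathcal A_h$. Its outcome is a *Nash outcome*.

An *exit* from an outcome $\omega$ is a pair $e=(h,a)$, where $h$ lies on the path to $\omega$ and $a$ leaves that path. We write $\Gamma_e=\Gamma_{ha}$. An outcome $z$ of $\Gamma_e$ is *tempting* if $u_h(z)>u_h(\omega)$.

**Definition 1.** The outcome $\omega$ is *secure* if no exit subgame $\Gamma_e$ has a tempting Nash outcome.

Only $z^*$ can be secure. If $\omega\ne z^*$, take the last node where the path to $\omega$ departs from the backward induction profile. The backward induction action there is an exit with a tempting Nash outcome.

## 3. The stochastic FTRL dynamics

We consider the dynamics of [3] with constant, uncorrelated noise:
$$dY_{ha}=v_{ha}(X)\,dt+\sigma_{ha}\,dW_{ha},\qquad X_h=Q_h(Y_h).\tag{S-FTRL}$$
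The $W_{ha}$ are independent Brownian motions and $\sigma_{ha}>0$. The strategy $Q_h(y)$ maximizes $\langle y,x\rangle-\sum_a\theta_h(x_a)$ over the simplex.

**Assumption 2.** Each $\theta_h$ is continuous on $[0,1]$ and smooth on $(0,1]$, with $\theta_h'(0^+)=-\infty$ and $\inf\theta_h''>0$.

This covers exponential weights and Tsallis regularization, at any constant learning rate. With exponential weights and equal variances at each node, (S-FTRL) is also the replicator dynamics with aggregate shocks [6].

The *deficit* of action $a$ at $h$ is $\max_b y_{hb}-y_{ha}$. An action with zero deficit is a *leader*, and the *lead* at $h$ is the second smallest deficit. By the first-order conditions, an action with deficit $s$ has probability at most $\psi(s):=\max_h(\theta_h')^{-1}(\theta_h'(1)-s)$. This function is decreasing, and Assumption 2 gives
$$\int_0^\infty\psi(s)\,ds<\infty,\qquad\text{hence}\qquad\psi(s)\le C/s.\tag{1}$$

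We study the empirical distribution of outcomes,
$$\mu_t(z)=\frac1t\int_0^tp_z(X(s))\,ds.$$

*Remark.* If $\sigma=0$, every Nash outcome attracts an open set of initial scores. Give each action of a Nash equilibrium an initial lead above $2A$, with $A$ large. While all leads exceed $A$, those on the path grow linearly. By (1), the other leads then change by at most $C\int_A^\infty\psi<A$. So the leaders never change, and play converges to their outcome.

## 4. Analysis and results

Our main result shows that any amount of noise removes this multiplicity.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix any initial scores and any outcome $\omega$.*

1. *If $\omega$ is not secure, then $\liminf_{t\to\infty}\mu_t(\omega)=0$ with probability 1.*
2. *If $\omega$ is secure, then with positive probability*
$$1-\mu_t(\omega)=O(t^{-1/2+\delta})\quad\text{for every }\delta>0.\tag{2}$$
*Moreover, with probability 1, either (2) holds or $\liminf_{t\to\infty}\mu_t(\omega)=0$.*

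A limit of $\mu_t$ can therefore charge only secure outcomes, which gives the announced characterization.

**Corollary 1.** *With probability 1, if $\mu_t$ converges, its limit is the point mass at $z^*$. Convergence has positive probability if and only if $z^*$ is secure.*

The mechanism is that a score advantage of size $M$ at an unreached node is erased by noise after a time of order $M^2$. The subgame then looks attractive from time to time, so a player enters it and the agents inside resume learning. Such an *experiment* either ends in a return to the old path or reaches a tempting Nash outcome.

The proof faces two obstacles. First, experiments rebuild the advantages that noise erases, so they might sustain an incredible threat forever. We exclude this by a combinatorial argument (Lemma C.2). Second, simultaneous experiments by two players can destabilize even a secure outcome. We show that they are summably rare, using the incompressibility of the dynamics (Lemma C.5). Each argument needs the other, and we combine them by induction on the size of the tree.

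## 5. Consequences for global convergence

In several standard classes of games, selection is certain.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and that either*

1. *every proper subgame has a unique Nash outcome, or*
2. *all agents have the same payoff function.*

*Then, from any initial scores, (2) holds for $\omega=z^*$ with probability 1.*

The first class contains the centipede games of any length and all two-stage games without ties. The latter include entry deterrence, Stackelberg competition, and ultimatum bargaining with ties broken by a small perturbation. In the second class, independent learners reach the global optimum, however many inferior Nash outcomes there are.

Noise can also prevent convergence altogether.

**Example.** Player 1 may stay out, with payoffs $(2,3,3)$. Otherwise, player 2 may yield, with payoffs $(3,1,2)$. Otherwise, player 3 fights, with payoffs $(0,0,0)$, or accommodates, with payoffs $(1,2,1)$. Under backward induction, player 1 stays out. But yielding is a Nash outcome of the subgame, and player 1 prefers it. No outcome is secure, so almost surely every outcome has lower frequency zero and $\mu_t$ does not converge.

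## 6. Concluding remarks

Unbiased noise reduces the possible limits of regularized learning from all pure Nash outcomes to at most one. We have not proved that convergence has probability one in every game with a secure outcome, and this remains open beyond Theorem 2. Chance moves, imperfect information and learning over complete plans of action would also require new arguments.

## Appendix A. Elements of stochastic analysis

Scores are taken modulo a constant at each node, with norm $|y|=\max_{h,a,b}|y_{ha}-y_{hb}|$. We write $\xi=(\sigma_{ha}W_{ha})$ for the noise and $\xi^*(t)=\sup_{s\le t}|\xi(s)|$. Positive constants $c,C$ may change from line to line. They never depend on the state or on the time scale. Fix $c_0,C_0$ so that all payoff gaps in Assumption 1 lie in $[2c_0,C_0/2]$.

Given an outcome $\omega$, we use coordinates $(D,w)\in\mathbb R^k\times\mathbb R^d$. The *margin* $D_e$ of an exit $e=(h,a)$ is the score of the action toward $\omega$ at $h$, minus $y_{ha}$. The vector $w=(w_e)_e$ collects the scores in the subgames $\Gamma_e$. Set $D_{\min}=\min_eD_e$ and
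$$L(t)=\int_0^t\big(1-p_\omega(X(s))\big)\,ds.$$
Then
$$|w(t)-w(0)|\le CL(t)+\xi^*(t),\qquad \dot L\le C/D_{\min}\ \text{ when }D_{\min}>0.\tag{3}$$

**Steering.** Fix $A,\eta>0$. By Brownian scaling and the support theorem, the noise stays within $\eta\sqrt T$ of any prescribed linear path on $[0,T]$ from $0$, of length at most $A\sqrt T$, with probability at least $c(A,\eta)$. We call conditioning on such an event *steering*.

**Pruning.** Suppose some actions are deleted, and let $\tilde Q$ be the choice map with the same kernels on the remaining actions. At each node, only the Lagrange multiplier changes, so all remaining probabilities move in the same direction. Hence, if each deleted action has deficit at least $s$,
$$|Q(y)-\tilde Q(y)|\le C/s.\tag{4}$$

**Lemma A.1.** *Let $\tilde{\mathbb P}$ be the law obtained by adding a bounded adapted drift $\phi$ to (S-FTRL). Let $E$ be an event determined at a bounded stopping time $\tau$, with $\int_0^\tau|\phi|^2\le B$ on $E$. Then $\mathbb P(E)\ge e^{-CB}\tilde{\mathbb P}(E)^2$.*

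*Proof.* Switch off $\phi$ when the integral reaches $B$. The Girsanov density then has second moment at most $e^{CB}$. Apply Cauchy–Schwarz. ∎

**Lemma A.2.** *In the coordinates $(D,w)$:*

1. *An upper bound on the density of $Y(0)$ also bounds the density of $Y(t)$.*
2. *The transition density at time $t$ is at most $Ct^{-(k+d)/2}$.*
3. *If $d\ge1$ and the process is killed when $|w|$ reaches $R$, its density satisfies $\|f_t\|_2\le e^{-ct/R^2}\|f_0\|_2$.*

*Proof.* The drift is bounded and Lipschitz. It is divergence-free because $v_h$ does not depend on $x_h$, as in [5, 13]. Lebesgue measure is thus invariant, which gives (1). The drift also drops out of the energy identity, so $\frac{d}{dt}\|f_t\|_2^2\le-c\|\nabla f_t\|_2^2$, with or without killing. Nash's inequality [14], applied to the semigroup and its adjoint, gives (2). The Poincaré inequality in one coordinate of $w$ gives (3). ∎

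A state is *$(S,\varepsilon)$-calm at $\omega$* if some profile of leaders is a Nash equilibrium with outcome $\omega$, all margins lie in $[c_0S,C_0S]$, and $|w|\le\varepsilon S$.

**Lemma A.3.** *Fix $K\geq 1$ and $\varepsilon>0$. If $T$ is large and $|Y(0)|\le KT$, then with probability at least $c$ there are a time $S\ge T/\varepsilon$ and an outcome $\omega$ such that $Y(S)$ is $(S,\varepsilon)$-calm at $\omega$ and $\mu_S(\omega)\ge1-\varepsilon$.*

*Proof.* Work on $[0,\Lambda T]$, and put $\nu=\sqrt{\Lambda T}$ and $q=A/\sqrt T$, with constants $\Lambda,A$ chosen below. Add the drift $qU_{ha}(X)$ to each score, and require the remaining noise to stay below $\nu$. By Lemma A.1, this describes an event of probability at least $c$.

Suppose that, on some interval, all nodes strictly below $h$ have constant leaders and leads at least $\nu$. Each score difference at $h$ then has a drift of constant sign and of size at least $c_0q$. The times at which it lies in $[-\nu,\nu]$ are therefore contained in a subinterval of length $C\nu/q$. Remove these subintervals, working from the leaves to the root. At most $N$ intervals are removed, where $N$ depends only on the tree. On each remaining interval, all leaders are constant and all leads are at least $\nu$.

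Take $B$ large, $\Lambda=B^{2N+1}$, and $A$ so large that $C\nu/q\le T$. One of the intervals $[B^iT,B^{i+1}T]$, $0\le i\le2N$, avoids all removed intervals. Let $\alpha$ be its leaders and $S$ its right endpoint. Then $Y(S)=S\,(v(\alpha)+O(K/B))$. Since $\alpha$ leads at time $S$, it is a Nash equilibrium if $B$ is large. The remaining assertions follow from the same estimate and (1). ∎

## Appendix B. The leader flow

At large scales, (S-FTRL) follows the *leader flow* $\dot y=v(\alpha(y))$, where $\alpha(y)$ is the profile of leaders. A *phase* is a maximal interval with constant leaders.

A state is *$\rho$-regular* if all its leads are at least $\rho$ and, whenever a phase of its flow ends, all nonleading actions but one have deficit at least $\rho$. The exceptional action then overtakes the leader, because the drift at a node does not depend on the choice made there.

Each switch is a strict improvement for an agent on the current path. A node $h$ therefore switches fewer than $|\mathcal A_h|$ times between consecutive switches below it. So the number of phases is bounded in terms of the tree (cf. [9]), and the last phase is a Nash equilibrium.

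**Lemma B.1.** *Given the sequence of switches, the switching times are linear in the initial state $y$, and the state in phase $j$ is $\Pi_jy+tv(\alpha_j)$ with $\Pi_j$ invertible. There is a finite family of nonzero linear forms such that $y$ is $\rho$-regular whenever they all have absolute value at least $\rho$ at $y$. Every state is within $C\rho$ of a $\rho$-regular state.*

*Proof.* Suppose phase $j$ ends when the deficit $\ell$ vanishes, and the velocity changes from $v$ to $v'$. Then $\ell(v)=\ell(v')\neq0$, the switching time is $-\ell(\Pi_jy)/\ell(v)$, and
$$\Pi_{j+1}=\Big(I-\frac{(v-v')\,\ell}{\ell(v)}\Big)\Pi_j .$$
The first factor has determinant 1. At the switch, any other deficit $\ell'$ equals
$$\Big(\ell'-\frac{\ell'(v)}{\ell(v)}\,\ell\Big)(\Pi_jy),$$
which is a nonzero form in $y$. Take all these forms, over all sequences of switches, together with the initial score differences. For the last claim, move along a direction on which none of them vanishes. Each form excludes only a segment of length $O(\rho)$. ∎

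**Lemma B.2.** *Let $y$ be $A\nu$-regular, with $\nu\ge1$ and $A$ sufficiently large. Let $y(\cdot)$ be its flow, with leaders $\alpha(\cdot)$. If $|Y(0)-y|\le\nu$, $t\le\nu^2$ and $\xi^*(t)\le\nu$, then*
$$|Y(t)-y(t)|+\int_0^t|X(s)-\alpha(s)|\,ds\le C\nu,$$
*with $C$ independent of $A$. This holds for any continuous noise path.*

*Proof.* Cut time at the midpoints between consecutive switches. Consider one piece, containing a switch at $h$, and let $\epsilon$ be the error at its start. On this piece, all deficits of the flow are at least $A\nu/2$, apart from those of the leaders and of the two crossing actions.

While the error is below $A\nu/4$, all agents other than $h$ play their leaders up to $C/\nu$. The error at $h$ is therefore at most $\epsilon+C\nu$. The crossing difference has slope at least $2c_0$ in absolute value, so $X_h$ is within $C/\nu$ of its leader outside an interval of length $C(\epsilon+\nu)$. Both errors on this piece are thus at most $C(\epsilon+\nu)$. The number of pieces is bounded, so the threshold $A\nu/4$ is never reached if $A$ is large. ∎

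**Lemma B.3.** *Fix $K,B\ge1$. Suppose $D_{\min}\ge T$, with $T$ large. Let $\alpha$ be a profile with outcome $\omega$ whose actions have deficits at most $K\sqrt T$. With probability at least $c$:*

1. *During an initial period of length at most $T$, all margins stay above $T/2$, and both the noise and the change in $w$ are $O(\sqrt T)$.*
2. *For the next $BT$ time units, $Y$ follows the flow of a regular state with leaders $\alpha$, with error $O(\sqrt T)$ in the sense of Lemma B.2.*

*If this flow has no switch in the last $T$ time units, it ends with the same leaders as $Y$.*

*Proof.* Put $\nu=\sqrt{BT}$. Take $A$ large, and $\eta$ small enough that the drift moves margins by less than $T/4$ in time $2\eta T$. By (3), the total drift of $w$ in this time is $O(1)$.

For time $\eta T$, steer so that $\alpha$ acquires leads of at least $A^2\nu$. By Lemma B.1, there is an $A\nu$-regular $y$ within $CA\nu$ of $Y(\eta T)+\eta Tv(\alpha)$. Steer toward $y$ for another $\eta T$. All leads stay above $A^2\nu/2$, so we arrive within $\nu$ of $y$. Finally, keep the noise increments below $\nu$ for time $\nu^2$ and apply Lemma B.2. Under the last hypothesis, the final leads of the flow are at least $A\nu$, which exceeds the error. ∎

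Now fix an exit $e=(h,a)$, and consider the *auxiliary game* in which $h$ chooses between the outcome $\omega$ and the subgame $\Gamma_e$. Its state is $(D_e,w_e)$. Start its flow with $D_e>0$. Call $e$ *tempted* if the leaders in $\Gamma_e$ give a tempting outcome.

If $e$ is not tempted, $D_e$ increases forever. If it is, $D_e$ falls to zero while $w_e$ stays fixed. An *experiment* then begins, and it lasts until $D_e$ returns to zero, if ever.

**Lemma B.4.** *All switches of an experiment occur within time $C|w_e|$ of its start. An endless experiment reaches a Nash equilibrium of $\Gamma_e$ with a tempting outcome. After a finite experiment, $e$ is not tempted, and the new scores satisfy $c|w_e|\le|w_e'|\le C|w_e|$.*

*Proof.* The experiment starts from $(0,w_e)$, so its switching times and states are linear in $w_e$, given the sequence of switches. The map $w_e\mapsto w_e'$ is invertible, being a diagonal block of the block-triangular matrix $\Pi_j$ of the last phase. There are finitely many such maps. The statements about temptation follow from the sign of $\dot D_e$ in the last phase of the experiment. ∎

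For the same reason, the forms of Lemma B.1 for the auxiliary game, started with $D_e>0$, are $D_e$ itself and finitely many nonzero forms in $w_e$.

## Appendix C. Omitted proofs from Section 4

The central estimate is the following.

**Proposition C.1.** *Let $\omega$ be secure, $K\ge1$ and $0<\delta\le1/4$. There are $c,C>0$ with this property. Suppose that $C\le T\le T'$, all margins lie in $[T,KT]$, and $|w|\le K\sqrt T$. Then there is a stopping time $\tau\le CT'$ such that, with probability at least $c$,*
$$\tau\ge T',\qquad D_{\min}(\tau)\ge T',\qquad L(\tau)+\xi^*(\tau)\le C\sqrt{T'},$$
$$L(t)+\xi^*(t)\le C(T+t)^{1/2+\delta}\quad\text{for all }t\le\tau.$$

The bounds on $\xi^*$ fail with arbitrarily small probability when their constants are large. They can therefore be added to any event of probability at least $c$, also for noise coordinates that have been pruned. Letting $T'\to\infty$ shows that $L(t)=O(t^{1/2+\delta})$ with probability at least $c$.

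We prove the proposition by induction on $|\mathcal Z|$. It is trivial for one outcome. In Sections C.1 and C.2, we assume it for all games with fewer outcomes than $\Gamma$.

### C.1. Probing and waiting

Here $\omega$ is any outcome. To obtain uniform bounds, we argue by contradiction with sequences of states indexed by $n$, along a fixed free ultrafilter. We omit the index. We write $a\lesssim b$ if $a/b$ is bounded, $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Any choice from a finite set can be taken constant in $n$. Implied constants may depend on the step of the procedure below, but not on $n$.

A *position* is a sequence of states with $T:=D_{\min}\to\infty$ and $|w|\ll T$, together with a profile $\alpha$ with outcome $\omega$ whose actions have deficits $\lesssim\sqrt T$.

The *delay* of an exit is its margin. The delay of an action at an off-path node is the square of its deficit. An action is *locked* if its delay is $\gg T$. Let $\Gamma'$ be the game obtained by deleting all locked actions and everything after them. There are three cases.

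**Probe, if $\omega$ is not secure in $\Gamma'$.** Choose an exit $e$ of $\Gamma'$ and a Nash equilibrium of $\Gamma'_e$ with a tempting outcome. Overwrite $\alpha$ with it on the nodes of $\Gamma'_e$, and change nothing else. Apply Lemma B.3 with a large constant $B$.

Locked margins cannot vanish in the resulting flow. When some margin vanishes, we stop with a *collision* if another margin is $\lesssim|w|+\sqrt T$. Otherwise, the other margins outlast all switches of the corresponding experiment, so the flow performs that experiment. If it is endless, we stop with an *escape*.

If neither happens, each unlocked tempted exit performs one finite experiment, after which its margin grows. All this takes time $O(T)$, uniformly in $B$. For large $B$ we thus reach a new position, in which $\alpha$ is the final profile of the flow and $D_{\min}\asymp T$. By Lemma B.4, $|w|$ has changed by a bounded factor, up to an additive $O(\sqrt T)$.

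**Wait, if $\omega$ is secure in $\Gamma'$ and some action is locked.** Let $T'\gg T$ be the least delay of a locked action, which we call the *target*. Replace $Q$ by the choice map $\tilde Q$ of $\Gamma'$. Apply Proposition C.1 to this smaller game with horizon $\eta T'$, for a small constant $\eta$.

On the resulting event, all off-path scores move by at most $C\sqrt{\eta T'}$, and all margins by at most $C\eta T'$, with $C$ independent of $\eta$. For small $\eta$, the deleted actions keep deficits of at least $\sqrt{T'}/2$. By (4) and Lemma A.1, the same set of score paths has probability at least $c$ under the true dynamics. We reach a new position with the same $\alpha$ and with $D_{\min}\asymp T'$. Along the way, $w$ moves by $O(\sqrt{T'})$.

**Rest, if $\omega$ is secure and nothing is locked.** The procedure stops.

**Lemma C.2.** *The procedure stops after finitely many steps, whichever realization of each step is chosen.*

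*Proof.* Suppose it does not, and let $T_0\lesssim T_1\lesssim\cdots$ be its time scales. Call a quantity *small* if its absolute value is $\lesssim\sqrt{T_j}$ for some $j$, and *large* otherwise. Outside experiments, off-path scores change by a small amount in each step. A *large phase* is a phase of an experiment with large duration.

*Step 1: There are finitely many large phases.* Otherwise, let $\mathcal Z^\infty$ be the set of outcomes of infinitely many large phases. Discard finitely many steps so that all large phases have outcomes in $\mathcal Z^\infty$.

An experiment begins and ends with $D_e=0$. If it has a large phase, it therefore has one with a tempting outcome and one with a nontempting outcome. So some $\Gamma_e$ contains two elements of $\mathcal Z^\infty$. Let $f$ be a deepest node of $\Gamma_e$ above two such elements. They follow distinct actions $a,a'$ at $f$, and each is the only element of $\mathcal Z^\infty$ after its action. Call them $z,z'$, with $u_f(z)>u_f(z')$.

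Let $g$ be a decision node after $f$ on the path to $z$. Let $b$ be its action toward $z$, take $b'\ne b$, and put $\Delta=y_{gb}-y_{gb'}$. During a large phase with outcome $z$, the difference $\Delta$ is nonnegative and changes linearly by a large amount. Between consecutive such phases, it changes by a small amount. We claim that $\Delta$ is eventually large and positive at all times.

This is clear if $\Delta$ is large at the start of every such phase. If it is small at the start of one, it must increase during that phase and become large. Until the next one, $b'$ is locked and never leads. Neither a probe nor a switch can then alter $\alpha$ on $\Gamma_{gb'}$. So $\Delta$ has the same positive slope in the next such phase, and the claim follows by induction.

The same argument applies to $z'$. Eventually, the leaders always take $fa$ to $z$ and $fa'$ to $z'$. Then $y_{fa}-y_{fa'}$ increases in every phase through $f$, and its other changes are small. After one more large phase with outcome $z$, it stays large and positive. Hence $z'$ never occurs again, a contradiction.

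*Step 2: There are finitely many waits.* After the last large phase, each off-path deficit stays small or stays large. Let $s_j$ be the greatest small deficit at step $j$. Each phase of an experiment now ends when a small deficit or $-D_e$ is exhausted. Induction over the boundedly many phases of a step gives
$$s_{j+1}\lesssim s_j+\sqrt{T_{j+1}}.$$
Since $s_j$ is small to begin with, $s_j\lesssim\sqrt{T_j}$ for all large $j$. From then on, each locked off-path action has a large deficit. It cannot be the target of a wait, because such a target has deficit $\asymp\sqrt{T_{j+1}}$. Finally, each exit is a target at most once, because an unlocked exit stays unlocked.

*Step 3: Conclusion.* After the last wait, all $T_j$ are comparable, so every locked off-path deficit is large. Consider the experiment at the exit chosen in a probe. Its first phase plays a Nash equilibrium of $\Gamma'_e$ with a tempting outcome. This phase can end only when a locked deficit is exhausted, so it is large. Every probe thus has a large phase, contradicting Step 1. ∎

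We use the lemma as follows. Suppose events $E_n$ have probabilities tending to zero. Each step has conditional probability bounded below, so it has a realization after which the conditional probability of $E_n$ still tends to zero. Hence:

$(\star)$ *Some run of the procedure stops with the conditional probability of $E_n$ tending to zero.*

**Lemma C.3.** *Let $\omega$ be secure. There is $K_0$ such that the following holds whenever $M:=|w(0)|\ge K_0$ and $D_{\min}(0)\ge K_0M$. With probability at least $1/K_0$, before $|w|$ exceeds $K_0M$, either $D_{\min}\ge M^2/K_0$ or two margins are simultaneously at most $K_0M$.*

*Proof.* Otherwise, take a counterexample with $K_0=n$ for each $n$. With $\alpha$ a profile of leaders, these states form a position.

As long as $T\ll M^2$, the procedure keeps $|w|\asymp M$. Some action then has delay $\asymp M^2$, so the procedure cannot rest, and each wait has $T'\lesssim M^2$. It cannot escape, because $\omega$ is secure. Every run therefore has a collision or reaches $T\gtrsim M^2$, with $|w|\lesssim M$ until then. In both cases the event of the lemma has occurred, contradicting $(\star)$. ∎

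### C.2. Proof of Proposition C.1

Suppose first that some $\Gamma_e$ has a single outcome. It is not tempting, so the drift of $D_e$ is at least $2c_0-C(1-p_\omega)$. Delete $e$ and apply the induction hypothesis, with $T'$ multiplied by a large constant. On the resulting event, $D_e(t)\ge c(T+t)$ for $t\le\tau$. By (4), restoring $e$ changes the drift by at most $C/(T+t)$, and it changes $L(t)$ by at most $C\log(1+t/T)$. Lemma A.1 gives the proposition.

From now on, each $\Gamma_e$ has at least two outcomes. A law is *$m$-spread* if it has density at most $K_1m^{-2k-d}$ and, for some $D^0\in\mathbb R^k$, it is supported on
$$\{|w|\le K_1m,\quad D_{\min}\ge m^2/2,\quad |D-D^0|\le m^2\}.$$

**Lemma C.4.** *For every $K'$, there are $K_1$ and $c$ with this property. If $m\ge K_1$, $D_{\min}\ge m^2$ and $|w|\le K'm$, there is a "spreading event" of probability at least $c$, determined at a fixed time at most $m^2$. On it, $|w|\le K_1m$ and $D_{\min}\ge m^2/2$ throughout. Conditionally on it, the final state has an $m$-spread law.*

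*Proof.* We use three periods of length $s=\eta m^2$, with $\eta$ small, and keep the noise $O(m)$. The margins then move by at most $m^2/2$, and the total drift of $w$ is $O(1)$.

In the first period, steer so that at the first branching node of each $\Gamma_e$, two actions are within $m$ of each other and at least $10m$ ahead of the rest. Give every other off-path node a lead of at least $10m$.

In the second period, let $\beta_e$ be the initial difference of these two scores plus its noise increments. Let $\vartheta_e$ be the time that $\beta_e$ spends above zero. Require that the noise increments stay below $4m$ and that, for each $e$, the process $\beta_e$ hits zero before $s/8$, ends above $m$, and has $\vartheta_e\in[s/4,3s/4]$. This has probability at least $c$. By independence, and by Lévy's arcsine law applied after the first zero, the law of $(\vartheta_e)_e$ restricted to this event has density at most $Cs^{-k}$.

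Since $\psi$ is integrable, $\mathbb E\int_0^s\psi((|\beta_e|-C)_+)\,dt=O(m)$. By Markov's inequality, we may also require these integrals to be $O(m)$. Then
$$D_e(2s)=D_e(s)+a_e\vartheta_e+b_e(s-\vartheta_e)+O(m),$$
where $a_e\ne b_e$ by Assumption 1. On our event, $Y(2s)$ thus lies in any given ball of radius $O(m)$ with probability $O(m^{-k})$.

In the third period, keep the noise increments below $m/4$. The leaders are then a fixed profile $\alpha$, and $Y(3s)=Y(2s)+sv(\alpha)+O(m)$. By Lemma A.2(2), the density of $Y(3s)$ on the whole event is at most $Cm^{-k}s^{-(k+d)/2}\le Cm^{-2k-d}$. ∎

Fix $K_1$ for $K'=\max(K,K_0^{3/2})$. The next lemma carries a spread law to a larger scale with high probability. Its Step 2 adapts the volume argument by which measure-preserving flows avoid thin sets [1].

**Lemma C.5.** *There are $\kappa\in(0,1)$, $b\ge1$ and $\Lambda_0$ with this property. Start from an $m$-spread law, and let $\Lambda_0\le\Lambda\le m^\kappa$. With probability at least $1-\Lambda^{-\kappa}$, a spreading event at some scale $m'\ge2m$ is completed by time $\Lambda^bm^2$, with $L\le\Lambda^bm$. Given this success and the past at the start of that event, the final state has an $m'$-spread law.*

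*Proof.* Let $\lambda$ be a large constant, and put
$$J=\lceil\log\Lambda\rceil,\quad m_j=\lambda^jm,\quad R=m_{J+2},\quad S=\Lambda R^2,\quad r=m^{5/4},\quad\nu=m^{3/4}.$$
The exponents in the factors $\Lambda^{O(1)}$ below do not depend on $\kappa$. We take $\kappa$ so small that these factors are at most $m^{1/100}$. Let $\zeta$ be the first time that $|w|\ge R$.

*Step 1: Occupation times.* Let $G$ be the event that the noise moves by at most $\nu/2$ on each subinterval of $[0,2S]$ of length $m^{4/3}$. Its complement has probability at most $e^{-cm^{1/6}}$. On $G$, up to time $2S$ and while $|w|\le2R$, the state lies in
$$\mathcal B=\{|D-D^0|\le CS,\ |w|\le2R\},$$
which has volume $\Lambda^{O(1)}m^{2k+d}$. By Lemma A.2(1), a subset filling a fraction $q$ of $\mathcal B$ has expected occupation time before $2S$ at most
$$\Lambda^{O(1)}m^2q.\tag{5}$$
By Lemma A.2(3) and Cauchy–Schwarz, $\mathbb P(G,\ \zeta>S)\le\Lambda^{O(1)}e^{-c\Lambda}$.

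*Step 2: Experiments are isolated and regular.* An *approach* is a time before $\zeta\wedge S$ at which $D_{\min}=D_e=r$ for some $e$. It is *bad* if another margin is at most $m^{3/2}$, or if one of the forms in $w_e$ for the auxiliary game has absolute value at most $m^{7/8}$.

On $G$, for a time $cr$ after an approach, all margins exceed $r/2$, so $w$ moves by at most $\nu$. After a bad approach, the state spends this time in the set where $|D_e|\le2r$ and one of the bad inequalities holds with its bound doubled. That set fills a fraction $O(rm^{-2-1/8})$ of $\mathcal B$. By (5), the probability of $G$ together with a bad approach is at most $\Lambda^{O(1)}m^{-1/8}$.

After any other approach, the other margins stay above $m^{3/2}/2$ for time $m^{4/3}$. During this time, $(D_e,w_e)$ evolves as in the auxiliary game, up to an error that can be absorbed in the noise. Apply Lemmas B.2 and B.4, noting that security rules out endless experiments. Within time $Cr$, the margin $D_e$ reaches $2r$. Call this interval an *episode*. During it, $|w|$ and the increase in $L$ are at most $C(|w_0|+\nu)$, where $w_0$ is the value at its start.

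Each episode spends time $cr$ in a band $\{|D_e|\le2r\}$. By (5) and Markov's inequality, there are at most $\Lambda^{O(1)}$ episodes, except with probability $1/\Lambda$. Outside episodes, $\dot L\le C/r$. So there is an event $\mathcal G$ of probability at least $1-2/\Lambda$ on which:

- $\zeta\le S$ and $L(\zeta)\le\Lambda^{O(1)}m$;
- every episode obeys the bounds above;
- before $\zeta$, two margins are never simultaneously at most $r$.

*Step 3: Repeated trials.* Let $t_j$ be the first time with $D_{\min}\ge r$ and $|w|\ge m_j$. On $\mathcal G$, we have $|w|\le Cm_j$ up to $t_j$, with $C$ independent of $\lambda$. For large $\lambda$, it follows that $t_{J+1}<\zeta$.

For $1\le j\le J$, start a trial at $t_j$ if $M:=|w(t_j)|\le Cm_j$. Apply Lemma C.3. If $D_{\min}$ reaches $M^2/K_0$, attempt a spreading event at scale $m'=M/\sqrt{K_0}$. With conditional probability at least $c$, the trial either produces two margins below $r$ or completes the spreading event, in both cases before $|w|$ exceeds $C'm_j$. Take $\lambda>C'$, and large enough that $m'\ge2m$. Each trial is then decided by $t_{j+1}$.

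The probability that all $J$ trials start and fail is at most $(1-c)^J$. On $\mathcal G$, a trial can succeed only by completing its spreading event. This proves the probability bound, for small $\kappa$.

Define success by the first completed spreading event that starts within the bounds of Step 2 on time and on $L$. Whether an attempt is eligible is known when it starts, so Lemma C.4 gives the assertion about the final law. The spreading event itself adds at most $S$ to the time and $O(1)$ to $L$. ∎

To finish the proof, put $m_0=\sqrt T$ and $m_*=\sqrt{2AT'}$, with $A$ a large constant. Begin with a spreading event at scale $m_0$. While the current scale $m$ is below $m_*$, apply Lemma C.5 with
$$\Lambda=\Lambda_1\min(m/m_0,\ m_*/m)^\gamma,\qquad\gamma=\min(\kappa/2,\ \delta/b).$$
This is allowed for large $T$. The scale at least doubles each time. If the constant $\Lambda_1$ is large, the conditional failure probabilities therefore sum to at most $1/2$.

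Let $\tau$ be the time at which the last stage ends. Summing geometric series gives $\tau\le Cm_*^2$ and $L(\tau)\le Cm_*$ on the event of success. Otherwise, truncate $\tau$ at $Cm_*^2$. On success, we also have $D_{\min}(\tau)\ge AT'$.

Now add the bounds on the noise. They give $D_{\min}(t)\le C(T+t)$, with $C$ independent of $A$. Hence $\tau\ge T'$ for large $A$. Also, a stage starting at time $t$ with scale $m$ has $m^2\le C(T+t)$, and it ends with $L\le Cm^{1+\delta}$. This gives the last bound and completes the induction. ∎

### C.3. Proof of Theorem 1

Say that $\omega'$ *succeeds* $\omega$ if it is the final outcome of a leader flow that starts with outcome $\omega$, has exactly one tempted exit $e=(h,a)$, and performs an endless experiment there.

In that case $\omega'\ne\omega$. Indeed, once the experiment reaches its last phase, the leaders form Nash equilibria both in $\Gamma_e$ and in the branch of $h$ toward $\omega$, so neither changes again. The other branches of $h$ are not tempted. Thus $h$ keeps the action $a$ forever.

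**Lemma C.6.** *Fix $\delta,\varepsilon'>0$. There are $\varepsilon,c>0$ such that, from any state that is $(T,\varepsilon)$-calm at $\omega$ with $T\ge1/\varepsilon$, the following holds with probability at least $c$.*

1. *If $\omega$ is secure, $L(t)=O(t^{1/2+\delta})$.*
2. *If $\omega$ is not secure, then at some time $S\ge T/\varepsilon'$ the state is $(S,\varepsilon')$-calm at a successor $\omega'$ of $\omega$, and $\mu_S(\omega')\ge1-\varepsilon'$.*

*Proof.* Otherwise, take counterexamples with $\varepsilon=c=1/n$. They form a position in which $\alpha$ is a Nash equilibrium and all margins are comparable. Waits preserve both properties. In a probe, only the chosen exit is tempted, so there is no collision, and a finite experiment restores both properties.

If $\omega$ is secure, every run ends at rest. Proposition C.1 then applies, which contradicts $(\star)$.

If $\omega$ is not secure, every run ends in an escape. In a probe at scale $T_j$, the time already elapsed and the time needed by the flow to reach its last phase are both $O(T_j)$, uniformly in $B$. So the probe ends at a time $S=BT_j+O(T_j)$, in a state $Sv(\alpha')+O(T_j)$ whose leaders are the final Nash equilibrium $\alpha'$ of the flow. The time spent away from the outcome of $\alpha'$ is $O(T_j)$. If $B$ is chosen large enough in each probe, an escape therefore realizes the event in (2). This contradicts $(\star)$. ∎

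*Proof of Theorem 1.* Fix $\eta,\delta,t_0>0$. Let $E$ be the event that $\mu_t(\omega)\ge\eta$ for all $t\ge t_0$. If $\omega$ is secure, remove from $E$ the paths with $L(t)=O(t^{1/2+\delta})$. Take $\varepsilon'=\eta/4$, and let $\varepsilon\le\varepsilon'$ be given by Lemma C.6.

For a suitable constant $K$, almost surely $|Y(T)|\le KT$ for all large $T$. Apply Lemma A.3 from such a time. If the resulting state is calm at an outcome other than $\omega$, the overall frequency of $\omega$ has fallen to at most $2\varepsilon<\eta$. If it is calm at $\omega$, apply Lemma C.6. With probability at least $c$, we obtain the bound on $L$ in the secure case, and a frequency of at most $3\varepsilon'<\eta$ otherwise.

Thus $\mathbb P(E\mid\mathcal F_T)\le1-c$ for all large $T$, and Lévy's zero–one law gives $\mathbb P(E)=0$. Letting $\eta,\delta,t_0$ range over the positive rationals proves part 1 and the dichotomy in part 2.

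Finally, the diffusion is nondegenerate with bounded drift, so $Y(1)$ has full support. With positive probability it lies in $\{T<D_e<2T\text{ for all }e,\ |w|<\sqrt T\}$, for a large fixed $T$. If $\omega$ is secure, Proposition C.1 then gives $\mu_t(\omega)\to1$ with positive probability. By the dichotomy, (2) holds almost surely on that event. ∎

## Appendix D. Omitted proofs from Section 5

*Proof of Theorem 2.* In the first class, the only Nash outcome of an exit subgame is its backward induction outcome. In the second, $z^*$ maximizes the common payoff. So $z^*$ is secure in both.

Next, a successor $\omega'$ of a Nash outcome $\omega$ is strictly better for the first mover. In the second class, every switch raises the common payoff. In the first class, $\omega$ is the backward induction outcome of each proper subgame on its path. An endless experiment can therefore occur only at the root, and $\omega'$ is its tempting outcome. Hence a chain of successors has fewer than $|\mathcal Z|$ steps.

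Fix $\delta$, and let $\varepsilon_0$ be given by Lemma C.6(1). Let $\varepsilon_{i+1}\le\varepsilon_i$ be given by Lemma C.6 with $\varepsilon'=\varepsilon_i$, uniformly over outcomes. From a large time $T$, apply Lemma A.3 with $\varepsilon=\varepsilon_{|\mathcal Z|}$. Then apply Lemma C.6(2) until the state is calm at $z^*$, and finally apply Lemma C.6(1).

Almost surely, for all large $T$, the conditional probability that $1-\mu_t(z^*)=O(t^{-1/2+\delta})$ is thus at least a fixed $c>0$. By Lévy's zero–one law, this event has probability 1. Intersecting over rational $\delta$ gives (2). ∎

## References

[1] M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45, 1978.

[2] M. Bravo and P. Mertikopoulos. On the robustness of learning in games with stochastically perturbed payoff observations. *Games Econ. Behav.* 103, 2017.

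[3] P.-L. Cauvin, D. Legacci and P. Mertikopoulos. The impact of uncertainty on regularized learning in games. arXiv:2506.13286, 2025.

[4] R. Cressman and K. H. Schlag. The dynamic (in)stability of backwards induction. *J. Econ. Theory* 83, 1998.

[5] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.

[6] D. Fudenberg and C. Harris. Evolutionary dynamics with aggregate shocks. *J. Econ. Theory* 57, 1992.

[7] S. Hart. Evolutionary dynamics and backward induction. *Games Econ. Behav.* 41, 2002.

[8] P. Jehiel and D. Samet. Learning to play games in extensive form by valuation. *J. Econ. Theory* 124, 2005.

[9] N. S. Kukushkin. Perfect information and potential games. *Games Econ. Behav.* 38, 2002.

[10] C. Kuzmics. Stochastic evolutionary stability in extensive form games of perfect information. *Games Econ. Behav.* 48, 2004.

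[11] J.-F. Laslier and B. Walliser. A reinforcement learning process in extensive form games. *Int. J. Game Theory* 33, 2005.

[12] P. Mertikopoulos and A. L. Moustakas. The emergence of rational behavior in the presence of stochastic perturbations. *Ann. Appl. Probab.* 20, 2010.

[13] P. Mertikopoulos, C. Papadimitriou and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

[14] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[15] G. Nöldeke and L. Samuelson. An evolutionary analysis of backward and forward induction. *Games Econ. Behav.* 5, 1993.

[16] *Off-path experimentation and equilibrium selection.* arXiv:2612.39646, 2026.
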